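# Rounding Fair Seed Lotteries in Submodular Threshold Models: the Loss Becomes Polynomial in the Budget at Six Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous methods for Fair Influence Maximization compute a lottery that seeds each node independently, and then round it to a set of $B$ seeds. Pipage rounding preserves the utility of every group in expectation. We ask how much some group must lose in the set that is actually selected, measured in units of the largest utility that one seed gives to that group.

For $r$ groups in the submodular threshold model, and equivalently for $r$ arbitrary monotone submodular functions, we determine the exponent of the worst-case loss for every fixed $r$. The loss is $O(1)$ for $r\le4$ and $O(\log B)$ for $r=5$. For $r\ge6$ it is $B^{1/2-2/(r-1)}$, up to a factor $O(\sqrt{\log B})$. A randomized polynomial-time algorithm attains the upper bounds, and the lower bounds apply to every rounding method. Both extend to regional seed quotas, where two groups can already force a loss of order $\sqrt B$. Under Independent Cascade with a single budget, the loss is bounded independently of $B$, but can be $\Omega(r/\log r)$, far above the $O(\sqrt r)$ bound for additive utilities.

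## 1 Introduction

Influence Maximization asks for $B$ seeds from which information spreads widely in a social network (Kempe et al., 2003). Fair Influence Maximization (FIM) also accounts for how this spread is divided among $r$ groups. Common objectives are the utility of the worst-off group (Tsang et al., 2019) and sums of concave functions of the group utilities (Rahmattalabi et al., 2021; Wang et al., 2024).

Fairness is easier to obtain with a lottery than with a fixed seed set (Becker et al., 2021), and lotteries can be optimized by gradient methods. The recent algorithm FIM-SPACE (Anonymous, 2027) does this for concave objectives and then applies pipage rounding. Its guarantee is *ex ante*: it concerns utilities averaged over the rounding. Its authors leave open the *ex-post* guarantee, which concerns the selected set and is the relevant one for a campaign that runs once.

Behind this lies a basic question about submodular relaxations. Given $r$ monotone submodular functions and a fractional point, how closely can one feasible set match all $r$ multilinear extensions from below? Scale the functions so that every element has value at most one. Three facts are classical.

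- For one function there is no loss (Ageev & Sviridenko, 2004; Calinescu et al., 2011).
- For $r$ additive functions under a single budget, the loss is $O(\sqrt r)$, whatever the budget (Spencer, 1985; Lovász et al., 1986).
- For $r$ submodular functions, concentration gives a loss of at most $\sqrt{8B\ln(2r)}$, under any matroid of rank $B$ (Chekuri et al., 2010).

Concentration underlies the standard algorithms for multi-objective submodular maximization and maximin FIM (Udwani, 2018; Tsang et al., 2019). To our knowledge it gives the best general bound, even for $r=2$. It does not tell us whether the loss has to grow with the budget at all.

**Our Results.** We allow the budget to be split into $k$ regional quotas; the usual problem is $k=1$. Let $D(r,k,B)$ be the worst-case loss of the best feasible set, and let $\gamma=\frac12-\frac2{r-1}$. In the submodular threshold model, Theorems 1 and 2 give the following bounds for all $1\le k\le B$.

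| Groups | Lower bound on $D(r,k,B)$ | Upper bound, in polynomial time |
|---|---|---|
| $2\le r\le4$ | $\Omega(\sqrt k)$ | $O(\sqrt k)$ |
| $r=5$ | $\Omega(\sqrt k)$ | $O(\sqrt k\log(2B/k))$ |
| $r\ge6$ | $r^{-O(1)}\sqrt k\,(B/k)^{\gamma}/\sqrt{\log(2B/k)}$ | $O(r\sqrt k\,(B/k)^{\gamma})$ |

Thus, with one budget and four groups, every lottery can be replaced by a seed set at the cost of a constant number of seeds' worth of influence. With six groups the cost can be about $B^{1/10}$.

The same bounds hold for arbitrary monotone submodular functions. They show that concentration is polynomially suboptimal for every fixed $r$ under one budget. It is optimal up to logarithmic factors once $r\ge\log_2B$, and up to a constant factor for two functions under a partition matroid.

The Independent Cascade (IC) model behaves differently. With one budget the loss is $O(r\min\{r,\log(2B)\})$, and it can be $\Omega(r/\log r)$ when $B\ge r^3$ (Theorems 1 and 3). So no analogue of Spencer's bound holds even there.

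Finally, FIM-SPACE with ordinary pipage rounding has no constant ex-post ratio that holds for all fairness functions (Proposition 1). Our rounding gives it an ex-post guarantee up to the losses above (Corollary 1).

**Our Technical Contribution.** Pipage rounding moves along a direction in which the multilinear extension is convex. To keep $r$ groups balanced, the direction must also satisfy $r-1$ linear equations, and then it may be impossible to retain convexity. We show that a strong failure of convexity yields a well-separated set of points in $\mathbb R^{r-1}$. A volume bound then limits the failure. Conversely, we turn a grid in $\mathbb R^{r-1}$ into submodular functions that cannot be rounded well. Under one budget, the exponent is the product of two effects: fluctuations of size $\sqrt B$, and squared distances $B^{-2/(r-1)}$ between neighboring points.

Walking in a subspace that protects several constraints comes from discrepancy theory (Bansal, 2010; Lovett & Meka, 2015). So does choosing the direction from the Hessian of a potential (Levy et al., 2017; Pesenti & Vladu, 2023). Harvey & Olver (2014) guide pipage rounding by pessimistic estimators. Charles et al. (2013) study how few nonpositive eigenvalues a nonnegative symmetric matrix with zero diagonal can have; Lemma 2 is a quantitative statement about these matrices. Recent work on non-additive discrepancy (Hollender et al., 2025; Rocha Avila et al., 2026) compares the parts of a partition with each other. Our benchmark is instead the value promised by a given lottery.

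**Roadmap.** Section 2 defines the problem. Section 3 presents the algorithm, and Section 4 the lower bounds. Full proofs are in Appendix A.

## 2 Preliminary Definitions

Let $V$ be a set of $n$ nodes. In the *submodular threshold model*, each node has a monotone submodular activation function $2^V\to[0,1]$, equal to zero at $\emptyset$, and an independent uniform threshold in $[0,1]$. Initially the seeds are active. A node becomes active when its function, evaluated at the active set, reaches its threshold. IC is a special case (Kempe et al., 2003).

The nodes are partitioned into nonempty groups $C_1,\dots,C_r$, with $r\ge2$. We write $d=r-1$ throughout. The *utility* $u_i(S)$ is the expected fraction of $C_i$ activated by the seed set $S$. It is monotone and submodular (Mossel & Roch, 2010). Under IC it is a *coverage function*, that is, a function $\sum_R\omega_R\mathbb 1_{R\cap S\ne\emptyset}$ with weights $\omega_R\ge0$. Let $\Delta_i=\max_vu_i(\{v\})\ge1/n$.

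A second partition divides $V$ into *regions* $P_1,\dots,P_k$, with integer quotas $1\le B_a\le|P_a|$ that sum to $B$. A set $S$ is *feasible* if $|S\cap P_a|\le B_a$ for every $a$. A *lottery* is a vector $\mathbf x\in[0,1]^V$ whose sum over each $P_a$ is at most $B_a$.

The *multilinear extension* of a set function at $\mathbf x$ is its expected value when each $v$ is selected independently with probability $\mathbf x[v]$. Let $\upsilon_i$ be the multilinear extension of $u_i$. We study

$$D(r,k,B)=\sup\ \min_{S\text{ feasible}}\ \max_i\ \frac{\upsilon_i(\mathbf x)-u_i(S)}{\Delta_i},$$

where the supremum is over all instances and lotteries with these parameters. We write $D_{\rm IC}(r,B)$ for the supremum over IC instances with $k=1$.

Call $f_1,\dots,f_r$ a *normalized family* if each $f_i$ is submodular, vanishes at $\emptyset$, and has all marginal values in $[0,1]$. Let $F_i$ be the multilinear extension of $f_i$. The *loss* of $S$ with respect to $\mathbf x$ is $\max_i(F_i(\mathbf x)-f_i(S))$.

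**Lemma 1.** *$D(r,k,B)$ is the supremum, over normalized families, quotas and lotteries, of the least loss of a feasible set. The same holds for $D_{\rm IC}(r,B)$ and normalized families of coverage functions.*

We therefore work with normalized families. The matrices $-\nabla^2F_i$ have nonnegative entries by submodularity, and zero diagonal by multilinearity.

## 3 SPECTRAL-PIPAGE

Let $\mathbf x_0$ be the given lottery. By monotonicity we may raise its coordinates until all quotas are tight. We measure the distance from integrality by

$$\nu(\mathbf x)=\sum_v\mathbf x[v](1-\mathbf x[v])\le B.$$

The algorithm increases the potential

$$\Gamma(\mathbf x)=-\ln\sum_{i=1}^re^{F_i(\mathbf x_0)-F_i(\mathbf x)}-\Psi(\nu(\mathbf x)),\qquad \Psi(t)=\int_0^t\psi(s)\,ds.$$

The first term is a smooth minimum of the groups' gains, and the second rewards integrality. We set

$$\psi(t)=200\sqrt d\;k^{2/d}(k+t)^{-1/2-2/d}.\tag{1}$$

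For coverage functions with $k=1$ we use instead

$$\psi(t)=256\,d\,(1+t)^{-1-2/d}.\tag{2}$$

**Algorithm 1** SPECTRAL-PIPAGE

*Require:* a lottery $\mathbf x_0$ with tight quotas, and a step size $\eta\le1/n$.

1. Set $\mathbf x\leftarrow\mathbf x_0$ and $\nu_0\leftarrow20(k+d)$.
2. While $\nu(\mathbf x)>\nu_0$:
   - Let $U=\{v:1/n\le\mathbf x[v]\le1-1/n\}$.
   - Among unit vectors supported on $U$ that sum to zero on each region, find $\mathbf z$ maximizing $\mathbf z^\top\nabla^2\Gamma(\mathbf x)\mathbf z$.
   - Choose its sign so that $\langle\nabla\Gamma(\mathbf x),\mathbf z\rangle\ge0$, and set $\mathbf x\leftarrow\mathbf x+\eta\mathbf z$.
3. Run randomized pipage rounding from $\mathbf x$ within the regions, independently $O(\log(2n))$ times.
4. Return the outcome of least loss with respect to $\mathbf x_0$.

**Theorem 1.** *For every normalized family and every lottery there is a feasible set of loss at most $D$, where*

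$$D=\begin{cases}O(\sqrt k)&\text{if }r\le4,\\ O(\sqrt k\log(2B/k))&\text{if }r=5,\\ O\big(r+\sqrt{rk}\,(B/k)^{1/2-2/(r-1)}\big)&\text{if }r\ge6.\end{cases}$$

*For coverage functions and $k=1$, one may take $D=O(r\min\{r,\log(2B)\})$. Given function values to inverse-polynomial accuracy, SPECTRAL-PIPAGE finds such a set with high probability in time polynomial in $n$ and $r$.*

The proof bounds the curvature forced by $d$ linear equations (Lemma 2), and applies this bound to a part of the Hessian with small norm (Lemma 3). It follows that $\Gamma$ has a direction of positive curvature throughout the loop (Lemma 4). In FIM, simulating the diffusion supplies the required values, and also each $\Delta_i$ within a factor of two.

For a nondecreasing concave $\phi:[0,1]\to\mathbb R_{\ge0}$, let $\Phi(\mathbf x)=\sum_i|C_i|\phi(\upsilon_i(\mathbf x))$. The fair objective of a set $S$ is $\Phi(\mathbf x_S)$, where $\mathbf x_S$ is its indicator vector.

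**Corollary 1.** *The rounded set satisfies the following for all such $\phi$ simultaneously. If $\phi$ is $\Omega_\phi$-Lipschitz, then*

$$\Phi(\mathbf x_S)\ge\Phi(\mathbf x_0)-\Omega_\phi D\sum_i|C_i|\Delta_i.$$

*If $D\Delta_i\le\varepsilon\upsilon_i(\mathbf x_0)$ for every $i$, with $\varepsilon\le1$, then $\Phi(\mathbf x_S)\ge(1-\varepsilon)\Phi(\mathbf x_0)$, with no Lipschitz assumption.*

Both statements follow from $u_i(S)\ge\upsilon_i(\mathbf x_0)-D\Delta_i$. The second also uses $\phi((1-\varepsilon)t)\ge(1-\varepsilon)\phi(t)$.

Without a condition of this kind, the ex-ante guarantee of FIM-SPACE does not carry over to its rounded output.

**Proposition 1.** *For every $c>0$ there are an IC instance with $B=1$ and a smooth, strictly increasing, concave $\phi$ on which FIM-SPACE, run for sufficiently many iterations and followed by randomized pipage rounding, has $\mathbb E[\Phi(\mathbf x_S)]\le c\max_v\Phi(\mathbf x_{\{v\}})$.*

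## 4 Lower Bounds

**Theorem 2.** *For all $r\ge2$ and $1\le k\le B$, we have $D(r,k,B)=\Omega(\sqrt k)$. For $r\ge6$ and an absolute constant $c$,*

$$D(r,k,B)\ge\frac{\sqrt k\,(B/k)^{1/2-2/(r-1)}}{r^{c}\sqrt{\log(2B/k)}}.$$

The construction places the elements of each region on a grid in $\mathbb R^d$. Two elements are substitutes in proportion to their squared distance. Since distinct grid points are separated, we can add a reward for deviating from the quota and still retain submodularity. The lottery collects this reward, but a set that meets the quotas does not. Such a set can compensate only by shifting its center of mass, and with $d+1$ groups every shift hurts some group. A final truncation makes the marginal values bounded.

For $k=1$, the same bound applies to the number of *extra seeds* needed to avoid all loss, because deleting one seed costs each function at most one. Taking $r=\lceil\log_2B\rceil$ gives a loss of $\sqrt B/\log^{O(1)}B$. This persists for larger $r$ by duplicating functions.

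**Theorem 3.** *For sufficiently large $r$ and all $B\ge r^3$, we have $D_{\rm IC}(r,B)=\Omega(r/\log r)$.*

Here each of $\Omega(r/\log r)$ blocks is kept balanced by $O(\log r)$ groups, and one further group loses a constant amount in every balanced block. Together with Theorem 1, this determines $D_{\rm IC}$ up to logarithmic factors when $r^3\le B\le r^{O(1)}$.

## 5 Limitations and Future Directions

For five groups and one budget, we do not know whether the loss is bounded. For fixed $r\ge6$, a factor $\sqrt{\log(2B/k)}$ separates our bounds. The hard instances of Theorem 2 use specially designed activation functions, and Theorem 1 shows that IC cannot replace them when $k=1$. It would be useful to classify the diffusion models whose loss is independent of the budget. Finally, SPECTRAL-PIPAGE runs in polynomial time, but we make no claim that it scales to large networks.

## A Omitted Proofs

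### A.1 Proof of Lemma 1

Every FIM instance gives the normalized family $f_i=u_i/\Delta_i$.

Conversely, take a normalized family on a ground set $N$, and a lottery for which every feasible set has loss at least $D>0$. The nodes of $N$ become active only if seeded, and we put them in $C_1$. For each $i$, add $M|N|$ nodes to $C_i$, each with activation function $S\mapsto f_i(S\cap N)/|N|$. Put the new nodes in $P_1$, with lottery probability zero. Then

$$Mf_i(S\cap N)\le|C_i|u_i(S)\le Mf_i(S\cap N)+|S|.$$

In particular $|C_i|\Delta_i\le M+1$. For $M\ge B/D$, every feasible set therefore leaves some group $i$ short by at least $\Delta_i(MD-B)/(M+1)$. Let $M\to\infty$.

For coverage functions we may assume, by approximation, that the weights are rational. Choose $M$ to clear their denominators. Represent each set $R$ in $f_i$ by $M\omega_R$ new nodes in $C_i$, with edges of probability one from $R$. This is an IC instance satisfying the same inequalities. ∎

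### A.2 Proof of Theorem 1

**Lemma 2 (Packing).** *Let $A$ be a symmetric $m\times m$ matrix with nonnegative entries and zero diagonal. Let $\tau\ge0$ satisfy $\sum_j\xi_j^\top A\xi_j\ge-\tau$ for every orthonormal family of at most $d$ vectors. Partition the indices into at most $k$ classes, and let $L_0$ be the space of vectors that sum to zero on each class. If $m\ge\max\{4k,32d\}$, then every subspace $L$ of codimension at most $d$ in $L_0$ contains a unit vector $\mathbf z$ with*

$$\mathbf z^\top A\mathbf z\le128\,\frac\tau m\Big(\frac km\Big)^{2/d}.$$

*Proof.* We have $\dim L\ge m-k-d>0$. Let $\mu$ be the minimum of $\mathbf z^\top A\mathbf z$ over unit vectors in $L$. We may assume $\mu>0$.

The quadratic form of $A$ on $L_0$ has at most $d$ eigenvalues below $\mu$, since otherwise their eigenvectors would span a space meeting $L$ nontrivially. Call these eigenvalues $\theta_j$, and let $\xi_j$ be orthonormal eigenvectors. Padding with zeros, define

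$$p_v=\big(\sqrt{\mu-\theta_j}\;\xi_j[v]\big)_j\in\mathbb R^d.$$

Every $\mathbf z\in L_0$ satisfies

$$\mathbf z^\top A\mathbf z\ge\mu\|\mathbf z\|^2-\sum_j(\mu-\theta_j)\langle\xi_j,\mathbf z\rangle^2.$$

Apply this to $\mathbf e_v-\mathbf e_w$, for distinct $v,w$ in the same class. The left side is $-2A_{vw}\le0$, so

$$\|p_v-p_w\|^2\ge2\mu.$$

On the other hand, $\sum_v\|p_v\|^2=\sum_j(\mu-\theta_j)\le d\mu+\tau$. Hence at least $m/2$ points have norm at most $\rho$, where $\rho^2=2(d\mu+\tau)/m$. Some class contains at least $m/(2k)\ge2$ of them.

The open balls of radius $\sqrt{\mu/2}$ around these points are disjoint. Since there are at least two points, $\sqrt{\mu/2}\le\rho$, so all the balls lie in a ball of radius $2\rho$. Comparing volumes gives $\mu/2\le4\rho^2(2k/m)^{2/d}$. Thus

$$\mu\le16\,\frac{d\mu+\tau}m\Big(\frac{2k}m\Big)^{2/d}\le\frac\mu2+64\,\frac\tau m\Big(\frac km\Big)^{2/d},$$

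which proves the claim. ∎

**Lemma 3 (A small submatrix).** *Let $f$ be submodular with marginal values in $[0,1]$ and multilinear extension $F$. Let $A=-\nabla^2F(\mathbf x)$, and let $U$ be as in Algorithm 1. There is a set $T\subseteq U$ with $|T|\ge2\nu(\mathbf x)-2$ whose principal submatrix satisfies $\|A_T\|_F^2\le2|T|$. If $f$ is a coverage function, there is a set $T\subseteq U$ with the same size bound and $A_T\succeq-2I$.*

*Proof.* Put $\sigma_v^2=\mathbf x[v](1-\mathbf x[v])$ and $\nu'=\sum_{v\in U}\sigma_v^2\ge\nu(\mathbf x)-1$.

Draw $S$ from the lottery $\mathbf x$. The variable $f(S\cup\{v\})-f(S\setminus\{v\})$ lies in $[0,1]$, so its variance is at most $1/4$. The variables $(\mathbb 1_{w\in S}-\mathbf x[w])/\sigma_w$, for $w\in U$, are centered and orthonormal. Its inner product with the one indexed by $w$ is $-\sigma_wA_{vw}$. Bessel's inequality gives

$$\sum_{w\in U}\sigma_w^2A_{vw}^2\le\tfrac14.$$

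Include each $v\in U$ in $T$ independently with probability $4\sigma_v^2$. Then $\mathbb E|T|=4\nu'$. Since the diagonal is zero,

$$\mathbb E\|A_T\|_F^2=16\sum_{v,w\in U}\sigma_v^2\sigma_w^2A_{vw}^2\le4\nu'.$$

Some outcome has $2|T|-\|A_T\|_F^2\ge4\nu'$, which gives both required inequalities.

For a coverage function we have $\sum_{R\ni v}\omega_R\le1$ and, for $v\ne w$,

$$A_{vw}=\sum_{R\ni v,w}\omega_R\prod_{t\in R\setminus\{v,w\}}(1-\mathbf x[t]).$$

Let $T$ be the larger of $\{v\in U:\mathbf x[v]\le1/2\}$ and its complement in $U$. Then $|T|\ge|U|/2\ge2\nu'$.

In the first case, put $\pi_R=\prod_{t\in R}(1-\mathbf x[t])$ and $a_R[v]=\mathbb 1_{v\in R}/(1-\mathbf x[v])$ for $v\in T$. The positive semidefinite matrix $\sum_R\omega_R\pi_Ra_Ra_R^\top$ agrees with $A_T$ off the diagonal, and its diagonal entries are at most $2$. So $A_T\succeq-2I$.

In the second case, a set $R$ containing $v$ and $j$ other elements of $T$ contributes at most $j2^{1-j}\omega_R\le\omega_R$ to the sum of row $v$. All row sums are at most $1$, so $A_T\succeq-I$. ∎

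**Lemma 4 (Positive curvature).** *If $\nu(\mathbf x)>\nu_0$, some unit vector $\mathbf z$ supported on $U$ and summing to zero on each region satisfies $\mathbf z^\top\nabla^2\Gamma(\mathbf x)\mathbf z\ge n^{-3}$.*

*Proof.* Write $\nu=\nu(\mathbf x)$. Let $\lambda$ be the probability vector with $\lambda_i\propto e^{F_i(\mathbf x_0)-F_i(\mathbf x)}$. Put $A=-\sum_i\lambda_i\nabla^2F_i(\mathbf x)$ and $\bar g=\sum_i\lambda_i\nabla F_i(\mathbf x)$. Since $\nabla^2\nu=-2I$, for a unit vector $\mathbf z$ we have

$$\mathbf z^\top\nabla^2\Gamma\,\mathbf z=-\mathbf z^\top A\mathbf z-\sum_i\lambda_i\langle\nabla F_i-\bar g,\mathbf z\rangle^2+2\psi(\nu)-\psi'(\nu)\langle\nabla\nu,\mathbf z\rangle^2.\tag{3}$$

The last term contributes a nonnegative amount, because $\psi$ is decreasing. The sum vanishes if $\mathbf z$ satisfies the $d$ equations $\langle\nabla F_i-\nabla F_r,\mathbf z\rangle=0$ for $i<r$.

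Apply Lemma 3 to $\sum_i\lambda_if_i$. It gives a set $T$ of size

$$m\ge2\nu-2\ge\max\{k+\nu,\,4k,\,32d\}.$$

Apply Lemma 2 to $A_T$, with the regions as classes and with $L$ defined by these $d$ equations. By Cauchy–Schwarz, we may take $\tau=\sqrt d\,\|A_T\|_F\le\sqrt{2dm}$. For coverage functions we may take $\tau=2d$. We obtain $\mathbf z^\top A\mathbf z\le\psi(\nu)$, with $\psi$ given by (1) or (2) respectively.

So (3) is at least $\psi(\nu)$. This is at least $n^{-3}$, since $k+\nu\le2n$ and $d\ge1$. ∎

*Proof of Theorem 1.* We analyze the loop and then the final rounding.

**The loop.** The partial derivatives of each $F_i$ of orders one to three are bounded by $2$ in absolute value. Hence the third derivatives of $\Gamma$ along unit vectors are bounded on the cube by some $K=\mathrm{poly}(n,r)$ with $K\ge1$. Take $\eta=n^{-3}/K$. Every step stays in the cube and preserves the regional sums.

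The values and first two derivatives of $F_i$ are expectations of variables bounded by $n$. Sampling therefore estimates $\nabla^2\Gamma$ within $n^{-3}/8$ in operator norm, and $\nabla\Gamma$ within $\eta n^{-3}/10$ in Euclidean norm. This takes polynomial time, with exponentially small failure probability.

By Lemma 4, the direction chosen from these estimates has true curvature at least $\frac34n^{-3}$. By Taylor's theorem, the step increases $\Gamma$ by at least

$$\eta^2n^{-3}\Big(\frac38-\frac16-\frac1{10}\Big)\ge\frac{\eta^2n^{-3}}{10}.$$

Initially $\Gamma\ge-\ln r-\Psi(B)$, and always $\Gamma\le B$. So the loop ends after polynomially many steps, at a point $\mathbf x$ with $\nu(\mathbf x)\le\nu_0$ and

$$\min_i\big(F_i(\mathbf x)-F_i(\mathbf x_0)\big)\ge\Gamma(\mathbf x)\ge-\ln r-\Psi(B).\tag{4}$$

**The final rounding.** A pipage step takes two fractional coordinates $v,w$ in one region and adds $t(\mathbf e_v-\mathbf e_w)$. Here $t$ is an endpoint of the allowed interval, chosen so that $\mathbb Et=0$. After at most $n$ steps the point is integral and feasible.

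Along this line $F_i$ is convex and $1$-Lipschitz in $t$. Its increment therefore has nonnegative conditional mean, and conditional variance at most $\mathbb Et^2$. Meanwhile $\nu$ decreases by $2\mathbb Et^2$ in conditional expectation.

The total change of $F_i$ is thus a nonnegative term plus a martingale of variance at most $\nu_0/2$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ no $F_i$ drops by more than $\sqrt{r\nu_0}$. With high probability one of the repetitions has this property. Estimating their losses within $1$ adds at most $2$ to the loss of the selected outcome.

Together with (4), the loss is at most $\Psi(B)+O(r+\sqrt{rk})$. Under (1),

$$\Psi(B)=200\sqrt{dk}\int_1^{1+B/k}t^{-1/2-2/d}\,dt.$$

The integral is at most $6$ for $d\le3$. It equals $\ln(1+B/k)$ for $d=4$, and it is at most $10(2B/k)^{1/2-2/d}$ for $d\ge5$. Under (2), $\Psi(B)\le256d\min\{d/2,\ln(1+B)\}$. These are the stated bounds. ∎

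### A.3 Proof of Proposition 1

For $B=1$, FIM-SPACE starts at $\mathbf 0$ and takes $T$ steps. Step $t$ adds $1/T$ to the coordinate where its gradient estimate $\mathbf v_t$ is largest. With momentum $1/t$ and a fixed batch size, Lemma 9 of Anonymous (2027) gives

$$\mathbb E\|\mathbf v_t-\nabla\Phi(\mathbf x_t)\|^2\le Q/(t+1),$$

where $Q$ does not depend on $t$ or $T$. Pipage rounding returns $\{v\}$ with probability $\mathbf x_T[v]$.

Let $h\ge30$ be an integer, let $\phi(t)=1-e^{-h^2t}$, and make every node its own group. The network consists of disjoint stars with edges directed outward. One star has center $a$ and $h^2$ leaves, with edge probability $h^{-2}$. Each of $h^2$ further stars has $h$ leaves, with edge probability one. Seed $a$ has fair objective at least $(1-1/e)h^2$, and every other seed has at most $h+1$.

At every lottery, $\partial_a\Phi\le2h^2$. One of the further stars has total lottery mass at most $h^{-2}$, so the derivative at its center is at least $h\cdot(h^2/e)(1-h^{-2})\ge10h^2$.

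Choosing $a$ therefore requires a gradient error of norm at least one. This has probability at most $Q/(t+1)$, and so $\mathbb E\,\mathbf x_T[a]\le Q(1+\ln T)/T$. The expected ex-post ratio is at most $O(1/h)+Q(1+\ln T)/T$. Take $h$ large, and then $T$ large. ∎

### A.4 Proof of Theorem 2

**Lemma 5.** *Let $m\ge2$ be even. Take $k$ regions of size $m$, each with quota $m/2$, and the lottery $\mathbf x\equiv1/2$. There is a normalized family of $r$ functions for which every feasible set has loss at least $r^{-O(1)}\sqrt k\,m^{1/2-2/d}/\sqrt{\ln m}$.*

*Proof.* Let $n=km$. Encode a set by $\chi\in\{-1,1\}^n$, with $\chi_v=1$ for its members. Under the lottery, $\chi$ is uniform. We define all functions on $\mathbb R^n$. A twice continuously differentiable function with $\partial_v\partial_w\le0$ for all $v\ne w$ restricts to a submodular set function.

**Step 1: a submodular function with positive mean.** Let $N=\lceil m^{1/d}\rceil$ and $\delta=1/(N\sqrt d)$, so that $\delta^2\ge m^{-2/d}/(4d)$. Assign to the elements of each region distinct points $p_v$ of the grid $\delta\{0,\dots,N-1\}^d$. All their norms and mutual distances are at most one. Put

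$$Z_a=\sum_{v\in P_a}\chi_v,\qquad Z=\sum_aZ_a,\qquad W=\sum_v\chi_vp_v,\qquad Q=\sum_v\chi_v\|p_v\|^2,$$

and define

$$q=\|W\|^2-ZQ+\delta^2m\sum_{a=1}^k\Big(1-\cos\frac{Z_a}{\sqrt m}\Big).$$

The derivative $\partial_v\partial_wq$ equals $-\|p_v-p_w\|^2$, plus $\delta^2\cos(Z_a/\sqrt m)$ if $v$ and $w$ both lie in $P_a$. Distinct elements of one region are at distance at least $\delta$. Hence $\partial_v\partial_wq\le0$ whenever $v\ne w$.

Moreover, $\mathbb E\|W\|^2=\mathbb E[ZQ]$ and $\mathbb E\cos(Z_a/\sqrt m)=\cos^m(1/\sqrt m)\le e^{-1/2}$. Therefore

$$\mathbb Eq\ge\delta^2n/3.\tag{5}$$

**Step 2: bounding the marginal values.** Let $L=c_0\ln(rm)$, for a large absolute constant $c_0$, and let $s=\sqrt{8nL}$. Consider the $d+2$ linear forms

$$y=\frac1s\,(Z,\ Z+Q,\ Z+W_1,\ \dots,\ Z+W_d).$$

Every coefficient of every $y_j$ lies in $[1/s,2/s]$. With $Y=\max\{1,\|y\|_\infty\}$, we have $|Z|\le sY$ and $|Q|,|W_j|\le2sY$. Since $n\le s^2$,

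$$|q|\le8ds^2Y^2,\qquad|\partial_vq|\le8dsY,\qquad|\partial_v\partial_wq|\le2.\tag{6}$$

Fix two twice continuously differentiable functions on $\mathbb R$:

- $b$ takes values in $[0,1]$, equals $1$ on $[-2,2]$, and vanishes outside $[-3,3]$;
- $\theta$ is even and convex, has bounded derivative, vanishes on $[-1,1]$, and satisfies $\theta''(t)\ge1$ for $2\le|t|\le3$.

Put $\beta=\prod_jb(y_j)$ and

$$g=\frac{\beta q}s-Ks\sum_j\theta(y_j).$$

The first partial derivatives of $\beta$ with respect to $\chi$ are $O(d/s)$, and the second are $O(d^2/s^2)$. By (6), $|\partial_v\partial_w(\beta q/s)|\le K/s$ for a suitable $K=O(d^3)$, which we now fix.

The second term of $g$ contributes at most $-\frac Ks\sum_j\theta''(y_j)\le0$ to $\partial_v\partial_wg$. For $v\ne w$ there are three cases.

- If $\|y\|_\infty<2$, the first term is locally $q/s$, whose mixed derivative is nonpositive.
- If $2\le\|y\|_\infty\le3$, some $\theta''(y_j)$ is at least $1$, so the second term dominates the first.
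- If $\|y\|_\infty>3$, the first term vanishes locally.

Thus $g$ is submodular. By (6) and the bounds on $\beta$ and $\theta'$, we also have $|\partial_vg|=O(d^4)$ everywhere.

**Step 3: the mean survives.** If $\|y\|_\infty\le1$, then $g=q/s$. Otherwise $|g-q/s|=O(d^4s\|y\|_\infty^2)$. Hoeffding's inequality gives $\Pr(|y_j|>t)\le2e^{-Lt^2}$, and hence $\mathbb E[y_j^2\mathbb 1_{|y_j|>1}]\le4e^{-L}$. It follows that

$$\mathbb E|g-q/s|=O(d^5se^{-L}),$$

with a constant independent of $c_0$. By (5),

$$\frac{\mathbb Eq}s\ge\frac{\delta^2s}{24L}\ge\frac s{96Ldm^2}.$$

For $c_0$ large enough, the error is at most half of this. Therefore

$$\mathbb Eg\ge\frac{\delta^2n}{6s}.\tag{7}$$

**Step 4: the groups.** Let $\ell_i=W_i$ for $i\le d$, and $\ell_r=-\sum_jW_j$. Put $h_i=g+3d^2\ell_i$. Each $h_i$ is submodular and has mean $\mathbb Eg$.

Consider a set that meets every quota exactly. Then all $Z_a$ vanish, and $q=\|W\|^2$. If $\beta\ne0$, then $\|W\|_\infty\le3s$. So in every case

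$$g\le\beta\|W\|^2/s\le3d\|W\|_\infty.$$

Let $t=-\min_i\ell_i$, which is nonnegative because the $\ell_i$ sum to zero. Each $W_j$ is at least $-t$, and their sum is at most $t$. Hence $\|W\|_\infty\le dt$, and

$$\min_ih_i=g-3d^2t\le0.\tag{8}$$

Let $\Lambda=O(d^4)$ bound the absolute marginal values of all the $h_i$. Then

$$f_i(S)=\frac{h_i(S)-h_i(\emptyset)+\Lambda|S|}{2\Lambda}$$

defines a normalized family. A set meeting every quota has size $n/2$, which is the expected size under the lottery. By (7) and (8), its loss is at least $\delta^2n/(12s\Lambda)$. By monotonicity, the same holds for every feasible set. Substituting the values of $\delta$, $s$ and $\Lambda$ proves the lemma. ∎

*Proof of Theorem 2.* For the first bound, use Lemma 5 with $m=2$ and two functions, and duplicate functions to reach $r$. For the second, use it with $m=2\lfloor B/k\rfloor$, which lies between $B/k$ and $2B/k$.

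It remains to make the budget exactly $B$. Add $B-km/2$ elements to $P_1$, and raise its quota by that amount. Give each new element lottery probability one and additive value one in every function.

If a feasible set omits a new element, insert it, removing an old element of $P_1$ if the quota requires this. No function decreases. So some set of least loss contains all the new elements, and the least loss is unchanged. Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 3

Choose an integer $t\ge2$ with $t=\Theta(r/\log r)$ and $2t\ell+1\le r$, where $\ell=\lceil32\ln t\rceil$. Let $m=t^2$.

There are $m$ vectors in $\{-1,1\}^\ell$ with pairwise inner products at most $\ell/2$. Indeed, a uniformly random pair violates this condition with probability at most $e^{-\ell/8}\le m^{-2}$.

Take $2B$ elements and the lottery $\mathbf x\equiv1/2$, and encode sets by signs $\chi$ as before. Every feasible set has $Z=\sum_v\chi_v\le0$. Since $t^3\le B$, we can select $t$ disjoint blocks of $m$ elements. Label the elements of each block by these vectors $p_v$. For block $a$, let $Z_a=\sum\chi_v$ and $W_a=\sum\chi_vp_v$, with both sums over the block.

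**The first function.** Give each pair $\{v,w\}$ within a block the weight

$$\omega_{vw}=\frac1{2m}\Big(\frac12-\frac{\langle p_v,p_w\rangle}\ell\Big)\in\Big[0,\frac3{4m}\Big].$$

Give every singleton $\{v\}$, including those outside the blocks, the weight $(1-\sum_w\omega_{vw})/2$. The resulting coverage function $f_1$ has marginal values at most one. A pair is covered with indicator $(3+\chi_v+\chi_w-\chi_v\chi_w)/4$. Summing gives

$$f_1(S)-F_1(\mathbf x)=\frac Z4+\frac1{16m}\sum_{a=1}^t\Big(\frac{\|W_a\|^2}\ell-\frac{Z_a^2}2-\frac m2\Big).\tag{9}$$

**The other functions.** For each block $a$, coordinate $j$ and sign $\pm$, take the additive function with weights $(1\pm p_v[j])/2$ on that block and $1/2$ elsewhere. It is a coverage function, and it deviates from its mean by $(Z\pm W_a[j])/4$. Duplicate functions until there are $r$.

Suppose that a feasible set has loss at most $t/64$. Since $Z\le0$, the additive functions force $\|W_a\|_\infty\le t/16$ for every $a$. Then (9) is at most

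$$t\Big(\frac1{4096}-\frac1{32}\Big)<-\frac t{64},$$

a contradiction. Every feasible set therefore has loss greater than $t/64=\Omega(r/\log r)$, and Lemma 1 transfers this bound to IC. ∎
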